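# VASA - The Variance-Cancelling Adaptive Scheduling Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Workflows on High Performance Computing (HPC) systems can hide their queue waiting times by requesting resources early. The Adaptive Scheduling Algorithm (ASA) learns how early to ask by sampling among $m$ alternatives from a distribution that is frozen within each mini-batch. Its high-probability regret bound can be linear in the number $T$ of requests, and it is false for large $m$. We introduce VASA, which uses the same feedback and at most $B$ mini-batches. When mini-batch lengths are announced in advance, VASA attains the optimal regret at confidence $1-\delta$. We show that, for all $T,m,B$ and $\delta\le 1/100$, this optimum is within universal constants of

$$\min\Big\{T,\ \sqrt{mT\ln\tfrac1\delta}+\frac TB\ln m+\frac TB\sqrt{\min\{B,\ln\tfrac1\delta\}\,\ln m}\Big\}.$$

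When observed losses may close a mini-batch, as in ASA, VASA removes the last term at a polylogarithmic cost, as long as $\ln(1/\delta)\le B/\mathrm{polylog}\,B$. This range is optimal up to logarithms. Loss-triggered mini-batches therefore have a polynomial advantage at high confidence.

## 1 INTRODUCTION

Scientific workflows run as sequences of stages with different resource needs. One allocation for the whole workflow leaves cores idle, while one allocation per stage adds a queue wait before every stage. Souza, Pelckmans, Ghoshal, Ramakrishnan and Tordsson [1] proposed ASA, which submits each request while the previous stage is still running. ASA draws the lead time from a distribution over $m$ alternatives and records the loss of the alternative drawn. It revises the distribution once some alternative has accumulated a loss above 1 in the current mini-batch.

Their Theorem 1 states that, with probability above $1-\delta$, the regret after $t$ processes (requests) is at most

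$$4\eta(t)+\ln m+\sqrt{2t\ln(m/\delta)},\tag{1}$$

where $\eta(t)$ counts the mini-batches. The theorem does not control $\eta(t)$. It thus leaves open what regret can be guaranteed with a given number of mini-batches at a given confidence.

In this paper we answer that question with VASA. A base layer learns once per block of processes, and a correction layer earns back the cost of this delay. We prove upper bounds together with lower bounds that hold for every scheduler. In particular, (1) can be replaced by the optimal bound $O(\sqrt{mt\ln(1/\delta)})$, with only $\eta(t)=O(\sqrt{t/m}\,\ln m+\ln 2t)$ mini-batches and no knowledge of $t$.

## 2 Background and Related Work

There are $T$ processes and $m\ge2$ alternatives. The losses $\ell_1,\dots,\ell_T\in[0,1]^m$ are arbitrary and fixed in advance. A scheduler splits the processes into at most $B$ consecutive mini-batches. On opening a mini-batch it selects a distribution, using past observations and private randomness. It draws the actions $A_t$ of that mini-batch independently from this distribution, and observes only $\ell_t(A_t)$. This is an adversarial bandit problem with limited updates.

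### 2.1 Related Work

With unlimited updates, Audibert and Bubeck [2] obtained the optimal expected regret $O(\sqrt{mT})$. Exp3.P [3] and Exp3-IX [4] achieve $O(\sqrt{mT\ln(m/\delta)})$ with probability $1-\delta$. Gerchinovitz and Lattimore [5] proved a lower bound of order $\sqrt{mT\ln(1/\delta)}$.

The closest results on batches are those of Esfandiari et al. [6]. They prove expected regret $O(\sqrt{(m+T/B)T\ln m})$, with lower bounds $\Omega(T/\sqrt B)$ for a fixed grid and $\Omega(T/B)$ in general. The delay-tolerant algorithm of Zimmert and Seldin [7] improves the upper bound to $O(\sqrt{mT}+T\sqrt{\ln m/B})$. Qiao and Wu [8] study batches imposed by the environment. These results do not determine the dependence on $\delta$.

A related line of work limits changes of action rather than changes of distribution. With full feedback and $B=O(\sqrt{T\ln m})$ switches, Altschuler and Talwar [9] obtain regret $O((T/B)\ln m\,\ln(1/\delta))$ with probability $1-\delta$. Chen et al. [10] prove the rate $T/\sqrt B$ for convex losses against an adaptive adversary. Gan [11] determines the expected regret of bandits with switching costs.

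Several of our tools come from earlier work. The base layer combines the regulariser of [7] with the implicit exploration of [4]. Gan's "detours" [11] already use the loss seen at a random time to cancel within-block covariances in expectation. Algorithm 1 uses the same covariance identity, with a duration chosen so that the gain also pays for its own fluctuations. Algorithm 2 samples by weight over running total, as in Chao's scheme [12]. Appendix B.2 adapts the epoch construction of [9], and Appendix B.4 adapts the adversary of [10].

### 2.2 Mini-Batch Tradeoffs

Mini-batches can be closed under two strategies. A **committed** scheduler announces the length of each mini-batch when it opens it, so it needs feedback only at the boundaries. A **monitored** scheduler may close a mini-batch after any process, based on what it has observed. ASA is monitored, and every committed scheduler is also a monitored one.

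### 2.3 Challenge: High-Confidence Guarantees

Bound (1) has two problems. First, a mini-batch of ASA carries a total loss of at most $m+1$. Hence $\eta(t)$ is linear in $t$ whenever the best alternative has linear loss, and (1) then gives no convergence.

Second, (1) is false as stated. Take $m=10^5$, $t=100$ and $\delta=0.1$. Use the zero-one loss of [1], with alternative 1 always optimal. ASA's first mini-batch samples uniformly and stays open as long as no alternative has been drawn twice. With probability at least $1-\sum_{i=1}^{100}i/m>0.94$, the first 100 draws are distinct and all wrong. The regret is then 100, while $\eta(t)\le1$ and (1) is below 69.

Nothing below relies on (1).

## 3 VASA: The Variance-Cancelling Architecture

In this section we describe the base layer and two correction layers, one for each strategy. Throughout, $\delta\le1/100$ and $k=\ln(1/\delta)$.

### 3.1 Architecture

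Time is divided into $N$ blocks of length $w$, with $T\le n:=Nw\le2T$. Processes after $T$ are fictitious and have zero loss. Given a rate $\varepsilon\le1/(4w)$, let

$$\psi(u)=\varepsilon^{-1}u\ln u-4\sqrt{nu},\qquad \Psi(p)=\sum_a\psi(p(a)),\qquad\gamma=\sqrt{k/(mn)}.$$

In block $j$ the base layer proceeds as follows.

1. Let $p_j$ minimise $\langle p,\sum_{i<j}\hat\ell_{(i)}\rangle+\Psi(p)$ over distributions $p$.
2. For each process $t$, receive a distribution $q_t\ge p_j/2$ from the correction layer and draw $A_t\sim q_t$.
3. Set $Y_t=A_t$ with probability $p_j(A_t)/(2q_t(A_t))$, and $Y_t=\emptyset$ otherwise.
4. At the end of the block, set
$$\hat\ell_{(j)}(a)=\sum_{t\in\text{block }j}\frac{2\ell_t(a)\,I(Y_t=a)}{p_j(a)+\gamma}.$$

Step 3 ensures that the corrections do not influence what the base layer learns.

### 3.2 Algorithm

The committed correction rewards one recent action for a random length of time. Write $\mathbf e_a$ for the point mass at $a$.

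**Algorithm 1 (committed, $B\ge3$).** Set $N=\min\{\lfloor B/3\rfloor,\lfloor\sqrt T\rfloor\}$, $w=\lceil T/N\rceil$, and

$$\beta=\frac12\sqrt{\frac{\ln m}{\ln m+\min\{k,N\}}},\qquad\varepsilon=\frac{\beta}{16w}.$$

In each block $j$, number the processes $1,\dots,w$.

1. Draw $\tau$ uniformly from $\{1,\dots,w\}$.
2. Independently, set $\sigma=w$ with probability $1/2$, and otherwise draw $\sigma$ uniformly from $\{1,\dots,w\}$.
3. For $\tau<t\le\sigma$ use $q_t=p_j+\beta\,(1-\ell_\tau(A_\tau))(\mathbf e_{A_\tau}-p_j)$. For all other $t$ use $q_t=p_j$.

Each block needs at most three mini-batches, and their lengths can be drawn before the run starts.

The monitored correction works on many timescales. It bets that the second half of an interval will resemble the first. It places only a random sample of these bets, favouring those whose outcome may be large.

**Algorithm 2 (monitored).** Let $N=2^L$ with $L\ge1$ and $N^2\le T$; the value is chosen in Appendix A.3. Set

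$$v=\lceil T/N^2\rceil,\quad w=Nv,\quad\theta=\frac1{L^2w},\quad\varepsilon=\frac\theta8,\quad x=2k+\ln(2mB^3),\quad K=2^{22}L^6k.$$

Divide each block into $N$ *cells* of length $v$. A *span* is a union of consecutive cells of one block. Repeatedly halving a block gives its *dyadic* spans, and those of *level* $l$ have $2^l$ cells. For a completed span $J$ in block $j$, let

$$\tilde\ell_J(a)=\min\Big\{|J|,\sum_{t\in J}\frac{2\ell_t(a)I(Y_t=a)}{p_j(a)}\Big\},\qquad\hat S_J(a)=\langle p_j,\tilde\ell_J\rangle-\tilde\ell_J(a).$$

For each dyadic span $I$ of level $l\ge1$, with first half $I^-$ and second half $I^+$, put $\rho_I=L+1-l$ and $\zeta_I=v+4\sqrt{mx|I|}$.

1. Split $I^+$ online into consecutive *pieces* $P$. The first has radius $r_P=\zeta_I$, and each later piece has twice the previous radius. A piece ends at the first cell boundary at which its part $J$ so far satisfies $\sum_ap_j(a)\hat S_J(a)^2>r_P^2$, or else at the end of $I^+$.
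2. When $P$ starts, give it the weight
$$g_P=r_P\Big(\zeta_I+\big(\textstyle\sum_ap_j(a)\hat S_{I^-}(a)^2\big)^{1/2}\Big).$$
Order all pieces of the run by starting time, breaking ties by level. Let $G_P$ be their total weight up to and including $P$.
3. Draw $\xi_P\in\{0,1\}$ with mean $\pi_P=\min\{1,\ |I|/w+Kg_P/G_P\}$.
4. At process $t$, sum over the pieces containing $t$, each with its own $I$, and use
$$q_t(a)=p_j(a)\Big(1+\theta\sum_{P\ni t}\frac{\xi_P}{\pi_P}\rho_I\hat S_{I^-}(a)\Big).$$

Each $\hat S_{I^-}$ has mean zero under $p_j$ and entries of size at most $|I|/2$. The sum in step 4 thus has at most $L$ terms, each of size at most $Lw/2$. So $q_t$ is a distribution and $q_t\ge p_j/2$.

A new mini-batch is needed only when a block starts or when a piece with $\xi_P=1$ starts or ends. If a $B$-th mini-batch is ever opened, it is kept to the end.

## 4 EVALUATION

In this section we compare VASA with the best possible scheduler. The evaluation is analytical. Appendix A contains the formal statements and the upper bounds, and Appendix B contains the lower bounds.

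### 4.1 Metrics

The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_t(A_t)-\min_a\sum_{t=1}^T\ell_t(a).$$

Let $R_{\rm com}$ be the infimum of all $r$ for which some committed scheduler, always using at most $B$ mini-batches, satisfies $\Pr(\mathrm{Reg}_T>r)\le\delta$ on every loss sequence. Define $R_{\rm mon}$ likewise for monitored schedulers, so that $R_{\rm mon}\le R_{\rm com}\le T$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 4.2 Convergence Results

Table 1 summarises Theorems 1 and 2.

**Table 1.** Optimal regret at confidence $1-e^{-k}$, capped at $T$.

| Strategy | Range | Regret | Tight up to |
|---|---|---|---|
| Committed | all | $\sqrt{mTk}+\frac TB\big(\ln m+\sqrt{\min\{k,B\}\ln m}\big)$ | constants |
| Monitored | $k=O(\ln m)$ or $B\ge\sqrt{T\ln m/m}$ | $\sqrt{mTk}+\frac TB\ln m$ | constants |
| Monitored | $k\le B/(2^{28}\log_2^7B)$ | $\sqrt{mTk}+\frac TB\ln m$ | $\mathrm{polylog}(mB)$ |
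| Monitored | $k\ge(B+2)\ln(3T+3)$ | $\sqrt{mTk}+T/\sqrt B$ | $O(\sqrt{\ln m})$ |

### 4.3 Sensitivity Analysis

The two strategies react differently to the confidence level. For committed schedulers, the cost of mini-batching rises gradually from $T\ln m/B$ to $T\sqrt{\ln m/B}$ as $k$ grows from $\ln m$ to $B$. For monitored schedulers it stays within logarithmic factors of $T/B$ until $k$ is nearly $B$.

For example, let $m=2$, let $B$ be large, and take $T\ge B^3$ and $k=B/(2^{28}\log_2^7B)$. Then

$$R_{\rm mon}\le C\,\frac{T\ln^4B}{B},\qquad R_{\rm com}\ge c\,\frac{T}{\sqrt B\,\ln^{7/2}B}.$$

## 5 DISCUSSION

The results identify when it pays to let the losses close a mini-batch. At moderate confidence, a random timetable drawn in advance is already optimal up to constants. At high confidence, monitoring can reduce the regret by a factor of nearly $\sqrt B$.

There are limitations. The losses must not react to the scheduler, and the guarantees do not improve when losses are small. VASA is tuned to $\delta$, which is unavoidable for a $\sqrt{\ln(1/\delta)}$ dependence [5, Corollary 3]. The constants are not optimised, and those of Algorithm 2 are too large for practical use. We have not run VASA on a production queue.

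## 6 CONCLUSIONS

Proactive job submission needs reliable estimates from a policy that is seldom revised. We determined the best high-probability regret of committed mini-batches up to universal constants. For monitored mini-batches we determined it up to logarithmic factors, except when $\ln(1/\delta)$ is within logarithmic factors of $B$. Closing these gaps is left for future work.

## A Convergence of VASA

In this appendix we state the results and prove the upper bounds. Let $T,B\ge1$, $m\ge2$, $0<\delta\le1/100$ and $k=\ln(1/\delta)$.

**Theorem 1.** *We have $c\,\Gamma\le R_{\rm com}\le C\,\Gamma$, where*

$$\Gamma=\min\Big\{T,\ \sqrt{mTk}+\frac TB\ln m+\frac TB\sqrt{\min\{k,B\}\ln m}\Big\}.$$

**Theorem 2.** *Let $\Lambda=\log_2B$.*

*(a) For all parameters, $R_{\rm mon}\ge c\min\{T,\sqrt{mTk}+(T/B)\ln m\}$.*

*(b) If $B\ge2$ and $B\ge2^{28}k\Lambda^7$, then*

$$R_{\rm mon}\le C\Big(\sqrt{\Lambda^3\,mT\,\ln m\,\ln(mB/\delta)}+\Lambda^4\,\frac TB\ln m\Big).$$

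*(c) If $k\ge(B+2)\ln(3T+3)$, then $R_{\rm mon}\ge cT/\sqrt B$.*

**Corollary 3.** *There is a committed scheduler, depending only on $m$ and $\delta$, with the following property for each $t$. It always has $\eta(t)\le C(\sqrt{t/m}\,\ln m+\ln2t)$, and $\mathrm{Reg}_t\le C\sqrt{mtk}$ with probability at least $1-\delta$.*

Besides the Azuma–Hoeffding inequality, we use two standard facts.

* **McDiarmid.** If $F$ is a function of $w$ independent variables, and changing any one of them changes $F$ by at most $b$, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2wb^2/8}$ for all real $\lambda$.
* **Bernstein.** A sum of independent centred variables of size at most $b$ and total variance at most $V$ exceeds $\sqrt{2Vy}+2by/3$ with probability at most $e^{-y}$.

Within block $j$, write $(f,f')=\sum_ap_j(a)f(a)f'(a)$ and $\|f\|^2=(f,f)$. For a process $t$ and an interval $J$ of that block, let

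$$d_t(a)=\langle p_j,\ell_t\rangle-\ell_t(a),\qquad S_J=\sum_{t\in J}d_t.$$

Each $d_t$ has mean zero under $p_j$, and $\|d_t\|\le1/2$. Define

$$V_j=\|S_{\text{block }j}\|^2,\qquad H_j=\sum_{t\in\text{block }j}\langle p_j-q_t,\ell_t\rangle,\qquad H=\sum_jH_j.$$

We show that the base layer pays $2\varepsilon\sum_jV_j$ for its delay, and that the gain $H$ of either correction layer covers this cost.

### A.1 The base layer

Draw in advance the auxiliary randomness $\omega$ of the correction layer. It consists of the pairs $(\tau,\sigma)$, or of one uniform variable for each possible $\xi_P$. Given $\omega$ and the past, $Y_t=a$ has probability $p_j(a)/2$, and $p_j$ is a function of the $Y$'s of earlier blocks. Consequently **the sequence $Y$ is independent of $\omega$**, and the $Y_t$ of one block are i.i.d. given the earlier blocks.

**Lemma 4.** *For $s\ge1$, with probability at least $1-3\delta^s$,*

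$$\mathrm{Reg}_T\le12s\sqrt{mnk}+\frac{\ln m}\varepsilon+2\varepsilon\sum_jV_j-H.$$

*Proof.* Let $\Phi(X)=\min_u\{\langle u,X\rangle+\Psi(u)\}$, the minimum being over distributions, and let $X_j=\sum_{i\le j}\hat\ell_{(i)}$. Fix a block $j$ and condition on the earlier $Y$'s. Write $p_a=p_j(a)$, let $\ell_{(j)}$ be the total loss vector of the block, and put $\bar\ell_j=\langle p_j,\ell_{(j)}\rangle\in[0,w]$.

Since $\psi'(0+)=-\infty$, all $p_a$ are positive. First-order optimality then gives, for every distribution $u$,

$$\langle u,X_{j-1}\rangle+\Psi(u)=\Phi(X_{j-1})+\sum_aD(u_a,p_a),$$

where $D(u,p)=\psi(u)-\psi(p)-\psi'(p)(u-p)$. Put $z_a=\hat\ell_{(j)}(a)-\bar\ell_j\ge-w$ and $f_a(z)=\min_{u\ge0}\{uz+D(u,p_a)\}$. Dropping the constraint $\sum_au_a=1$ yields

$$\Phi(X_j)-\Phi(X_{j-1})\ge\bar\ell_j+F_j,\qquad F_j:=\sum_af_a(z_a).\tag{2}$$

The minimiser $u(z)$ in $f_a$ solves $\psi'(u)=\psi'(p_a)-z$. Thus $f_a(0)=0$, $f_a'=u$ and $f_a''=-1/\psi''(u)$, where $\psi''(u)=1/(\varepsilon u)+\sqrt n\,u^{-3/2}$. For $z\ge-w$, the bound $\psi''(u)\ge1/(\varepsilon u)$ gives $u(z)\le e^{\varepsilon w}p_a\le\frac32p_a$. By Taylor's theorem, for $z\ge-w$,

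$$0\le f_a'(z)\le\tfrac32p_a,\qquad f_a(z)\ge p_az-h_az^2,\qquad h_a:=\min\{\varepsilon p_a,\ p_a^{3/2}/\sqrt n\}.\tag{3}$$

The bias $b_a=\ell_{(j)}(a)-\mathbb E\hat\ell_{(j)}(a)=\gamma\ell_{(j)}(a)/(p_a+\gamma)$ satisfies $0\le b_a\le w$ and $p_ab_a\le\gamma w$. Also $\mathrm{Var}\,z_a\le2w/p_a$. Therefore $\sum_ap_a\mathbb Ez_a\ge-\gamma mw$, and

$$\sum_ah_a\mathbb Ez_a^2\le\sum_ah_a\Big(2(\ell_{(j)}(a)-\bar\ell_j)^2+2b_a^2+\frac{2w}{p_a}\Big)\le2\varepsilon V_j+\frac{\gamma mw}2+2w\sqrt{m/n}.$$

Hence

$$\mathbb EF_j\ge-2\varepsilon V_j-\tfrac32\gamma mw-2w\sqrt{m/n}.\tag{4}$$

We now bound three deviations. Each bound fails with probability at most $\delta^s$.

First, by (3), changing one $Y_t$ from $\emptyset$ to any alternative raises $F_j$ by an amount in $[0,3]$. McDiarmid's bound, applied block by block, gives $\sum_j(\mathbb EF_j-F_j)\le3\sqrt{nsk/2}$, with conditional expectations as above.

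Second, let $a^*$ be a best alternative, which is not random. Write $p=p_j(a^*)$, $\ell=\ell_t(a^*)$ and $z=\gamma\ell/(p+\gamma)<1$. Then $e^z-1\le z/(1-z)\le\gamma\ell/p$. So the summand $\hat\ell$ of $X_N(a^*)$ at process $t$ satisfies, conditionally on the past,

$$\mathbb Ee^{\gamma\hat\ell/2}=1+\tfrac p2(e^z-1)\le e^{\gamma\ell/2}.$$

Markov's inequality gives $X_N(a^*)\le\sum_t\ell_t(a^*)+2sk/\gamma$.

Third, Azuma–Hoeffding gives $\sum_t\ell_t(A_t)\le\sum_j\bar\ell_j-H+\sqrt{nsk/2}$.

Finally, $\Phi(X_N)-\Phi(0)\le X_N(a^*)+\varepsilon^{-1}\ln m+4\sqrt{mn}$. Sum (2) over $j$, and insert (4) and the three deviation bounds. The regret then exceeds $\varepsilon^{-1}\ln m+2\varepsilon\sum_jV_j-H$ by at most

$$6\sqrt{mn}+\tfrac32\gamma mn+\frac{2sk}\gamma+4\sqrt{nsk/2}\le12s\sqrt{mnk}.\qquad\square$$

### A.2 Committed mini-batches

*Proof of the upper bound in Theorem 1.* For $B\le2$ the bound $R_{\rm com}\le T$ suffices. Otherwise run Algorithm 1.

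Fix a block $j$ and condition on everything that happened in earlier blocks. Write $S_r=\sum_{t\le r}d_t$ for the partial sums within the block. Then $A_\tau\sim p_j$ given $(\tau,\sigma)$, and

$$H_j=\beta\,(1-\ell_\tau(A_\tau))\sum_{\tau<t\le\sigma}d_t(A_\tau).$$

The vector $1-\ell_i$ differs from $d_i$ by a constant, so $(1-\ell_i,d_t)=(d_i,d_t)$. It follows that

$$\mathbb E[H_j\mid\sigma]=\frac\beta w\sum_{i<t\le\sigma}(d_i,d_t)=\frac\beta{2w}\Big(\|S_\sigma\|^2-\sum_{t\le\sigma}\|d_t\|^2\Big)\ge\frac{\beta\|S_\sigma\|^2}{2w}-\frac\beta8.$$

Let $U=\mathbb E\|S_\sigma\|^2$. By the choice of $\sigma$, we have $U=\frac12V_j+\frac12\mathbb E\|S_\tau\|^2$. So $U$ also controls the second moment:

$$\mathbb EH_j^2\le\beta^2\,\mathbb E\|S_\sigma-S_\tau\|^2\le\beta^2(2U+4U)=6\beta^2U.$$

Take $\lambda=1/(24\beta w)$. Since $|H_j|\le\beta w$ and $e^y\le1+y+y^2$ for $|y|\le1$,

$$\ln\mathbb Ee^{-\lambda H_j}\le\lambda\Big(\frac\beta8-\frac{\beta U}{2w}+\frac{\beta U}{4w}\Big)\le\lambda\Big(\frac\beta8-2\varepsilon V_j\Big).$$

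Iterating over the blocks and applying Markov's inequality gives, with probability at least $1-\delta^s$,

$$2\varepsilon\sum_jV_j-H\le\beta N/8+24\beta wsk.$$

The left side is also at most $2\beta wN$ on every run, because $V_j\le w^2/4$. We may therefore replace $k$ by $\min\{k,N\}$ on the right. By Lemma 4 and the choice of $\beta$, with probability at least $1-4\delta^s$,

$$\mathrm{Reg}_T\le12s\sqrt{mnk}+44sw\sqrt{\ln m\,(\ln m+\min\{k,N\})}+N/16.$$

Now use $N\le\min\{B,\sqrt T\}$, $w\le10T/B+4\sqrt T$ and $\ln m\,(\ln m+k)\le2mk$. This gives

$$\mathrm{Reg}_T\le Cs\Big(\sqrt{mTk}+\frac TB\sqrt{\ln m\,(\ln m+\min\{k,B\})}\Big).\tag{5}$$

Taking $s=2$ finishes the proof, as $4\delta^2\le\delta$. $\square$

*Proof of Corollary 3.* Restart Algorithm 1 on epochs of length $2^i$, $i=0,1,\dots$, with budgets $3+\lceil\sqrt{2^i/m}\,\ln m\rceil$. Summing the budgets bounds $\eta(t)$. In epoch $i$, the right side of (5) is at most $Cs\sqrt{m2^ik}$.

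Let $t$ lie in epoch $i^*$. We may set the losses after $t$ to zero, since this does not affect the run up to $t$. Apply (5) in epoch $i$ with $s=2+i^*-i$. The failure probabilities sum to at most $4\delta^2/(1-\delta)\le\delta$. The regret is at most the sum of the epoch regrets, which is then at most $C\sqrt{mtk}$. $\square$

### A.3 Monitored mini-batches

*Proof of Theorem 2(b).* With $x=2k+\ln(2mB^3)$, let

$$N_0=\min\Big\{\frac B{10\Lambda^2},\ \sqrt{\frac{T\Lambda\ln m}{mx}}\Big\}.$$

Since $\Lambda\le x$, we have $N_0^2\le T$. It suffices to prove

$$R_{\rm mon}\le C\Big(\sqrt{mTk}+\frac{\Lambda^2T\ln m}{N_0}+mx\Lambda N_0\Big).\tag{6}$$

If $N_0<2$, this follows from $R_{\rm mon}\le T$. Otherwise run Algorithm 2 with $N=2^L$ the largest power of two not exceeding $N_0$. Note that $L\le\Lambda$.

We analyse the algorithm without its cap on mini-batches, and Step 1 shows that the cap rarely matters. The pieces, their weights and the probabilities $\pi_P$ are functions of $Y$. Given $Y$, the $\xi_P$ are therefore independent. Sums over $I$ range over the dyadic spans of level at least 1 in all blocks.

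**Step 1: the number of mini-batches.** Each $I^+$ has at most $L$ pieces, because the $L$-th radius exceeds $2^{L-1}v\ge|I^+|$. So there are at most $N^3$ pieces in total.

Put $\zeta=v+4\sqrt{mxv}$. Then $\zeta\le\zeta_I\le N\zeta$ and $r_P\le N\zeta_I/2$, so all weights lie in $[\zeta^2,N^3\zeta^2]$. For every piece but the first, $g_P/G_P\le\ln\big(G_P/(G_P-g_P)\big)$. Hence $\sum_Pg_P/G_P\le1+\ln N^6\le6L$. Since $\sum_I|I|/w=LN$,

$$\sum_P\pi_P\le\mu:=NL^2+6LK.$$

By Bernstein's inequality, $\sum_P\xi_P\le2\mu$ with probability at least $1-\delta^2$. The number of mini-batches is then at most $N+4\mu\le5NL^2+24LK\le B$, and the capped and uncapped runs agree.

**Step 2: the estimates.** Fix a span $J$ in block $j$ and an alternative $a$, and write $p=p_j(a)$. We claim that, with probability at least $1-2e^{-x}$,

$$\Big|\tilde\ell_J(a)-\sum_{t\in J}\ell_t(a)\Big|\le4\sqrt{x|J|/p}.$$

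If $p|J|<x$, this holds because both numbers lie in $[0,|J|]$. Otherwise it follows from Bernstein's inequality with $b=2/p$ and $V=2|J|/p$, since clipping cannot increase the error.

Centring does not increase $\|\cdot\|$, and there are at most $N^3\le B^3$ spans. So, with probability at least $1-\delta^2$,

$$\|\hat S_J-S_J\|\le4\sqrt{mx|J|}\quad\text{for all spans }J.\tag{7}$$

For the rest of the proof, condition on a sequence $Y$ satisfying (7).

**Step 3: the mean gain.** Since $\hat S_{I^-}$ has mean zero under $p_j$,

$$H=\theta\sum_P\frac{\xi_P}{\pi_P}y_P,\qquad y_P:=\rho_I(\hat S_{I^-},S_P).$$

Let $Q_l$ be the sum of $\|S_J\|^2$ over all dyadic spans $J$ of level $l$. Put $Q=\sum_{l=0}^LQ_l$ and $Z=\sum_I\zeta_I^2$. Then

$$Q\ge Q_L=\sum_jV_j,\qquad Q_0\le\frac{w^2}4,\qquad\frac{w^2}2\le Z\le2w^2+32mxLNw.$$

We have $Q_l-Q_{l-1}=2\sum_{I\text{ of level }l}(S_{I^-},S_{I^+})$. Summation by parts gives

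$$\sum_I\rho_I(S_{I^-},S_{I^+})=\frac{Q-(L+1)Q_0}2\ge\frac Q2-L^2Z.$$

By (7), replacing $S_{I^-}$ with $\hat S_{I^-}$ changes the term of $I$ by at most $L\zeta_I\|S_{I^+}\|\le\|S_{I^+}\|^2/8+2L^2\zeta_I^2$. The pieces partition $I^+$, so

$$\sum_Py_P\ge\frac{3Q}8-3L^2Z.\tag{8}$$

**Step 4: the weights.** A piece without its last cell is either empty or has estimated norm at most $r_P$. By (7), $\|S_P\|\le r_P+\zeta_I\le2r_P$. Hence

$$|y_P|\le2Lg_P.\tag{9}$$

Let $M_I$ be the maximum of $\|S_J\|$ over spans $J\subseteq I$. A radius is doubled only after an estimated norm has exceeded it, so every radius in $I^+$ is at most $2(M_I+\zeta_I)$. These radii therefore sum to at most $4(M_I+\zeta_I)$. Also $\zeta_I+\|\hat S_{I^-}\|\le2(M_I+\zeta_I)$. The pieces of $I^+$ thus have total weight at most $16M_I^2+16\zeta_I^2$.

Every span inside $I$ is a disjoint union of at most $2L$ dyadic spans, as in the Rademacher–Menshov inequality. By Cauchy–Schwarz, $M_I^2\le2L\sum_{J\subseteq I\text{ dyadic}}\|S_J\|^2$. Each dyadic $J$ lies in at most $L$ of the spans $I$. So the total weight satisfies

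$$G:=\sum_Pg_P\le32L^2Q+16Z.\tag{10}$$

**Step 5: the fluctuations.** The centred variable $(\xi_P/\pi_P-1)y_P$ vanishes if $\pi_P=1$. Otherwise $\pi_P\ge Kg_P/G$. By (9), the variable then has size at most $2LG/K$ and variance at most $4L^2g_PG/K$. Bernstein's inequality and (10) give, with probability at least $1-\delta^2$,

$$\sum_Py_P-\frac H\theta\le8LG\sqrt{k/K}=\frac G{256L^2}\le\frac Q8+\frac Z{16}.$$

With (8), this yields $H\ge\theta(Q/4-4L^2Z)$. Since $2\varepsilon=\theta/4$,

$$2\varepsilon\sum_jV_j-H\le\frac{4Z}w\le8w+128mxLN.$$

Apply Lemma 4 with $s=2$. With probability at least $1-6\delta^2\ge1-\delta$,

$$\mathrm{Reg}_T\le24\sqrt{mnk}+8L^2w\ln m+8w+128mxLN.$$

As $w\le4T/N_0$, this proves (6). $\square$

## B Optimality of VASA

In this appendix we prove the lower bounds. Sections B.1 and B.2 give Theorem 2(a). Together with B.3, they give the lower bound in Theorem 1. Section B.4 gives Theorem 2(c).

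We collect all of a scheduler's randomness in a *seed*, including the uniform variables used to draw the $A_t$. Given the seed, the scheduler is deterministic. To prove a lower bound $r$, it suffices to give random losses, independent of the seed, under which the regret is at least $r$ with probability above $\delta$. Averaging then gives a fixed loss sequence with the same property.

### B.1 The cost of bandit feedback

Theorem 1 of [5] states the following. If $\delta'\in(0,1/4)$ and $T\ge32(m-1)\ln(2/\delta')$, then every bandit algorithm has a loss sequence on which

$$\Pr\Big(\mathrm{Reg}_T\ge\tfrac1{27}\sqrt{(m-1)T\ln(1/(4\delta'))}\Big)\ge\delta'/2.$$

With $\delta'=3\delta$, this gives $R_{\rm mon}\ge c\sqrt{mTk}$ whenever $T\ge32(m-1)k$.

If $32\ln100\le T<32(m-1)k$, choose an integer $m'\in[2,m]$ and a real $k'\in[\ln100,k]$ with $T/2\le32(m'-1)k'\le T$. Apply the preceding bound to $(m',k')$, letting the extra alternatives duplicate an existing one. This gives $R_{\rm mon}\ge cT$.

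If $T<32\ln100$, pick an alternative that is played first with probability at most $1/2$. Give it loss 0 and all others loss 1 at the first process, and use zero losses afterwards. Then $R_{\rm mon}\ge1\ge cT$.

In all cases,

$$R_{\rm mon}\ge c\min\{T,\sqrt{mTk}\}.\tag{11}$$

### B.2 The cost of mini-batches

Let $d=\lfloor\log_2m\rfloor$. Label the alternatives with strings in $\{0,1\}^d$, using every string. Given an integer $h\ge1$, let $z_1,\dots,z_{dh}$ be independent fair bits. Let $\ell^{(i)}(a)$ be 0 if bit number $\lceil i/h\rceil$ of the label of $a$ equals $z_i$, and 1 otherwise.

**Lemma 5.** *Suppose that each distribution $u_i$ depends only on $z_1,\dots,z_{i-1}$. Then, with probability above $1/25$,*

$$\Delta:=\sum_i\langle u_i,\ell^{(i)}\rangle-\min_a\sum_i\ell^{(i)}(a)>\frac{d\sqrt h}{12}.$$

*Proof.* We have $\Delta=M+\frac12\sum_{r=1}^d|X_r|$. Here $M=\sum_i(\langle u_i,\ell^{(i)}\rangle-\frac12)$ has mean zero and $\mathbb EM^2\le dh/4$, and each $X_r$ is a sum of $h$ independent signs. By Hölder's inequality,

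$$\mathbb E|X_r|\ge(\mathbb EX_r^2)^{3/2}/(\mathbb EX_r^4)^{1/2}\ge\sqrt{h/3}.$$

So $\mathbb E\Delta\ge d\sqrt{h/12}$, and the triangle inequality in $L^2$ gives $\mathbb E\Delta^2\le d^2h$. For $y\ge0$, Cauchy–Schwarz gives $\mathbb E\Delta\le y+\sqrt{\mathbb E\Delta^2\,\Pr(\Delta>y)}$. With $y=d\sqrt h/12$, the probability is at least $(1/\sqrt{12}-1/12)^2>1/25$. $\square$

Take $h=\lceil(24B/d)^2\rceil$, so that $T/\sqrt h\ge c\min\{T,T\ln m/B\}$. We show that $R_{\rm mon}\ge cT/\sqrt h$. If $dh>T$, then $T/\sqrt h\le\min\{T,\sqrt{dT}\}$ and (11) suffices.

Otherwise form $dh$ consecutive *slots* of length $v=\lfloor T/(dh)\rfloor$. Use $\ell^{(i)}$ throughout slot $i$, and zero losses after the last slot. Call a slot *cut* if a mini-batch opens at one of its processes other than the first. Fewer than $B$ slots are cut.

Fix the seed. Let $u_i$ be the empirical distribution of the actions that slot $i$ would receive if the mini-batch covering its first process stayed open. It depends only on $z_1,\dots,z_{i-1}$, and it describes the actual actions unless the slot is cut. Hence $\mathrm{Reg}_T\ge v(\Delta-B)$. Since $B\le d\sqrt h/24$, Lemma 5 gives

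$$\mathrm{Reg}_T>\frac{vd\sqrt h}{24}\ge\frac T{48\sqrt h}$$

with probability above $1/25>\delta$. $\square$

### B.3 The cost of confidence for committed schedulers

Let $\kappa=\min\{k,B\}$. We show that $R_{\rm com}\ge c\min\{T,(T/B)\sqrt{d\kappa}\}$. This follows from B.2 if $\kappa<4d$, and from (11) if $2B>T$.

Otherwise let $h=\lfloor\kappa/(4d)\rfloor$ and $\nu=dh\in[\kappa/8,\kappa/4]$. Form $2B$ slots of length $v=\lfloor T/(2B)\rfloor$. Choose a uniformly random set $\mathcal J$ of $\nu$ slots, fill them in order with $\ell^{(1)},\dots,\ell^{(\nu)}$, and use zero losses elsewhere.

For the analysis, fix the seed and a set $\mathcal I\subseteq\{1,\dots,B\}$ of size $\nu$. Because the scheduler is committed, whether a slot is cut is decided before any loss of that slot is seen. So the following online construction is well defined. Number the uncut slots as they arrive; there are more than $B$ of them. Fill those whose numbers lie in $\mathcal I$ with $\ell^{(1)},\dots,\ell^{(\nu)}$ in order, and give all other slots zero loss.

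The actions in the slot receiving $\ell^{(i)}$ depend only on $z_1,\dots,z_{i-1}$. By Lemma 5, the regret exceeds $r:=vd\sqrt h/12$ with probability above $1/25$ over the bits.

For fixed seed and bits, the construction maps $\mathcal I$ to a set $\mathcal J$ of filled slots. This map is injective. Indeed, $\mathcal J$ determines the losses, hence the run, hence the uncut slots and $\mathcal I$. For a uniformly random $\mathcal J$ we conclude that

$$\Pr(\mathrm{Reg}_T>r)\ge\frac1{25}\cdot\frac{\binom B\nu}{\binom{2B}\nu}\ge\frac{3^{-\nu}}{25}\ge\frac{3^{-k/4}}{25}>e^{-k}.$$

The second inequality uses $\nu\le B/2$, and the last uses $k\ge\ln100$. Finally, $r=v\sqrt{d\nu}/12\ge c\,(T/B)\sqrt{d\kappa}$. $\square$

### B.4 The limit of monitoring

By (11), $R_{\rm mon}\ge c\sqrt T$, so we may assume $B\le T$. Given $y_t\in\{-1,0,1\}$, let alternative 1 have loss $(1+y_t)/2$, and let all others have loss $(1-y_t)/2$. Let $W$ be the running sum of the $y_t$, and put $r=\lceil T/\sqrt B\rceil\le2T/\sqrt B$.

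Consider the following online rule. When mini-batch $i$ opens with distribution $q$, put $u_i=2q(1)-1$. Throughout that mini-batch, use $y_t=1$ if $u_i+W/r\ge0$ at its opening, and $y_t=-1$ otherwise. As soon as $|W|=r$, use $y_t=0$ for the rest of the run.

Let $\Delta_i$ be the change of $W$ during mini-batch $i$, let $W_{i-1}$ be its value at the opening, and let $W_*$ be its final value. Then $u_i\Delta_i\ge-W_{i-1}\Delta_i/r$, and so

$$2\Big(\sum_t\langle q_t,\ell_t\rangle-\min_a\sum_t\ell_t(a)\Big)=\sum_iu_i\Delta_i+|W_*|\ge\frac{\sum_i\Delta_i^2-W_*^2}{2r}+|W_*|\ge\frac{\sum_i\Delta_i^2}{2r}+\frac{|W_*|}2.$$

Either $|W_*|=r$, or $\sum_i|\Delta_i|=T$ and hence $\sum_i\Delta_i^2\ge T^2/B$. In both cases the right side is at least $T/(4\sqrt B)$. The martingale $\sum_t(\ell_t(A_t)-\langle q_t,\ell_t\rangle)$ has variance at most $T/4$. By Chebyshev's inequality, with probability at least $3/4$,

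$$\mathrm{Reg}_T\ge\frac T{8\sqrt B}-\sqrt T.$$

The rule produces a sequence with at most $B+1$ constant stretches, and there are at most $(3T+3)^{B+1}$ such sequences. For one of them, the event that the rule produces it and the displayed bound holds has probability at least $\frac34(3T+3)^{-B-1}>\delta$. For seeds in this event, the run against that fixed sequence is identical to the run against the rule. Hence $R_{\rm mon}\ge T/(8\sqrt B)-\sqrt T$. Combining this with $R_{\rm mon}\ge c\sqrt T$ proves Theorem 2(c). $\square$
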